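# Integral Penalties of Smooth Semi-Infinite Programs Are Lipschitz-Norm Limits of Finite Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constraints $g(x,s)\le 0$ indexed by a compact set, whose derivatives in $x$ up to a finite order $r\ge1$ are jointly continuous. We prove that on a cube the integral penalty $\int[g(x,s)]_+\,d\mu(s)$ is a limit, in the Lipschitz norm, of maxima of finitely many $C^r$ functions. Its subdifferentials are therefore uniformly approximated by those of a finite minimax problem. No definability or Vapnik–Chervonenkis assumption is imposed. Quadrature sums can fail to give such an approximation, and the max-type penalty need not admit one at all. The main tool is that a piecewise $C^r$ function lies between any two quantile functions of $g$ at distinct levels. Its number of pieces depends only on the dimension, on $r$, and on the gap between the levels. We give applications to weak sharp minima and to semi-infinite complementarity.

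**Key words.** semi-infinite optimization, integral penalties, subdifferentials, weak sharp minima, quantile functions, smooth selection, semi-infinite complementarity.

**AMS subject classifications.** 49J52, 90C34, 90C15, 26B35.

## 1 Introduction

This paper concerns finite models for the penalty functions of a semi-infinite constraint system with feasible set
$$X:=\{x\in\mathbb R^n\mid g(x,s)\le0\ \text{ for all } s\in\Omega\}.$$
Here $\Omega$ is compact and $g$ is smooth in $x$. Given a finite measure $\mu$ on $\Omega$ and writing $[t]_+:=\max\{t,0\}$, one can measure infeasibility by either of the functions
$$\psi_\infty(x):=\max_{s\in\Omega}[g(x,s)]_+,\qquad \psi(x):=\int_\Omega[g(x,s)]_+\,d\mu(s).$$

Zheng and Yang [14] studied weak sharp minima by means of $\psi_\infty$. Mordukhovich, Xiu, and Zhou [6] used $\psi$ instead. They call $x\in X$ a *SIP local weak sharp minimum* of an objective $f$ if, for some $\eta>0$,
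$$\eta\operatorname{dist}(z,L_f(x)\cap X)\le f(z)-f(x)+\psi(z)\quad\text{for all } z \text{ near } x, \tag{1.1}$$
where $L_f(x):=\{z\mid f(z)=f(x)\}$. They placed both penalties in their class of *inf-differentiable* functions and gave criteria for (1.1) in terms of the subdifferentials $\partial\psi(u)$ at all solutions $u$ near $x$.

A finite model suitable for such criteria has to reproduce the subdifferential uniformly in the base point. Approximation of values does not ensure this, but approximation in the Lipschitz norm does. The simplest nonsmooth inf-differentiable functions are maxima of finitely many smooth functions, so we ask:

*Which of the two penalties is a Lipschitz-norm limit of finite maxima of smooth functions?*

One might expect this of $\psi_\infty$, which is already a maximum. We show that it can fail for $\psi_\infty$ and always holds for $\psi$.

The closest earlier work approximates integrals by sample averages. Shapiro and Xu [11] asked whether subdifferentials obey a uniform law of large numbers. Ruan [10] proved such a law for integrands $\varphi(g(x,s))$ with $\varphi$ convex on $\mathbb R$, provided that the sets $\{s\mid g(x,s)\ge t\}$ form a Vapnik–Chervonenkis (VC) class. Tian and Royset [12] showed that this assumption cannot be dropped, even for $\varphi=[\cdot]_+$. In [13] they proved strong laws in the Lipschitz norm for much more general integrands, under a separability or a definability condition. These results give finite models under structural assumptions and show that sampling can fail otherwise. They do not decide whether a finite model exists when sampling fails.

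For data of class $C^r$, $1\le r<\infty$, in the sense of Section 2, we prove the following on a cube.

- Between the quantile functions of $g$ at levels $\alpha$ and $\alpha+\varepsilon$ lies a max-min combination of $C^r$ functions, whose number depends only on $n$, $r$, and $\varepsilon$ (Theorem 4.1).
- The penalty $\psi$, and more generally $\int\varphi(g(x,s))\,d\mu(s)$ for every convex $\varphi:\mathbb R\to\mathbb R$, is a Lipschitz-norm limit of finite maxima of $C^r$ functions (Theorem 5.1 and Corollary 5.2).
- In general the approximants cannot be quadrature sums, their pieces cannot be of class $C^{r+1}$, and $\psi$ cannot be replaced by $\psi_\infty$ (Examples 5.4–5.6).

Our theorems assert existence. They are not laws of large numbers and provide no algorithm.

The proofs use the smooth selection theorem of Jiang, Luli, and O'Neill [4], which extends work of Fefferman, Israel, and Luli [3]. The main new step is a coloring lemma that splits our constraints into boundedly many solvable selection problems. Its bookkeeping is modeled on Jones's coding of dyadic cubes [5]. We also use Rado's centerpoint argument [8], and the max-min construction from the lattice form of the Stone–Weierstrass theorem. Theorem 4.1 is related in spirit to weak $\varepsilon$-nets [1], for which Moran and Yehudayoff [7] combined Helly's theorem with packings of halfspaces.

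Section 2 fixes notation and states the results we borrow. Section 3 contains the coloring lemma, and Section 4 proves the theorem on quantiles. Sections 5 and 6 treat semi-infinite programming and complementarity, respectively. Section 7 lists open questions.

## 2 Preliminaries from Smooth Selection

Throughout, $Q\subset\mathbb R^n$ is a closed cube of side one with edges parallel to the axes. Other cubes reduce to this case by a dilation, with constants that then depend on the side. The set $\Omega$ is a compact metric space, and the Borel measure $\mu$ is normalized by $\mu(\Omega)=1$.

Fix an integer $r\ge1$. We always assume that $g:\mathbb R^n\times\Omega\to\mathbb R$ is a *$C^r$ family*, meaning that $\partial_x^\gamma g$ exists and is jointly continuous for all $|\gamma|\le r$. Put $g_s:=g(\cdot,s)$ and
$$\|h\|_r:=\max_{|\gamma|\le r}\max_Q|\partial^\gamma h|,\qquad M:=\max_s\|g_s\|_r,\qquad g_{\min}:=\min_s g_s,\qquad g_{\max}:=\max_s g_s .$$
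The norm $\|h\|_{\rm Lip}$ is the larger of $\sup|h|$ and the Lipschitz constant of $h$, both taken on $Q$ unless stated otherwise. The letter $C$ denotes constants that depend only on $n$ and $r$. We write $\partial h$ for the limiting subdifferential [9].

A *$C^r$ max-function* is a maximum of finitely many $C^r$ functions. This class is closed under finite maxima and nonnegative linear combinations. We call a function *piecewise $C^r$* if it has the form $\max_a\min_b h_{ab}$ with finitely many $C^r$ pieces $h_{ab}$. This class is closed under finite maxima, minima, and linear combinations.

Let $\mathcal P$ be the space of polynomials of degree at most $r$ on $\mathbb R^n$, and let $D:=\dim\mathcal P$. Denote by $Y_x(s)\in\mathcal P$ the Taylor polynomial of $g_s$ at $x$. Each map $Y_x:\Omega\to\mathcal P$ is continuous.

By compactness there is a concave nondecreasing function $\omega:[0,\infty)\to[0,2M]$ with $\omega(0+)=0$ that is a common modulus of continuity on $Q$ for all $\partial^\gamma g_s$ with $|\gamma|=r$. For $\rho>0$ define the symmetric compact convex set
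$$\mathcal B(x,\rho):=\{P\in\mathcal P\mid |\partial^\gamma P(x)|\le\omega(\rho)\rho^{r-|\gamma|}\ \text{ for all }|\gamma|\le r\}.$$
Taylor's formula and the inequality $\omega(6n\rho)\le6n\,\omega(\rho)$ give, for $x,y\in Q$ and $s\in\Omega$,
$$Y_x(s)-Y_y(s)\in C\mathcal B(x,\rho)\quad\text{if }\|x-y\|\le\rho, \tag{2.1}$$
$$\mathcal B(y,\rho')\subset C\mathcal B(x,\rho)\quad\text{if }\|x-y\|\le6n\rho\text{ and }\rho'\le6n\rho. \tag{2.2}$$

We borrow two results. The first is Dudley's covering bound for VC classes [2], applied to halfspaces.

**Lemma 2.1 (covering of halfspaces).** *For every $\sigma>0$ there is $T=T(D,\sigma)$ with the following property. For any Borel probability measure $\nu$ on $\mathcal P$, the closed halfspaces can be divided into $T$ classes so that $\nu(H\triangle H')\le\sigma$ whenever $H$ and $H'$ belong to the same class.*

The second is [4, Theorem 1.6], applied to the shape field of [4, Lemma 2.1].

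**Theorem 2.2 (smooth selection).** *There is $k^\sharp=k^\sharp(n,r)$ for which the following holds. Let $K(x)\subset\mathbb R$, $x\in Q$, be closed intervals, and put $\Gamma_0(x):=\{P\in\mathcal P\mid P(x)\in K(x)\}$.*

*Define $\Gamma_{l+1}(x_0)$ as the set of $P_0\in\Gamma_l(x_0)$ with this property: for every $\eta>0$ there is $\rho>0$ such that, for all $x_1,\dots,x_{k^\sharp}\in Q$ within distance $\rho$ of $x_0$, there are $P_i\in\Gamma_l(x_i)$ satisfying*
$$|\partial^\gamma(P_i-P_j)(x_j)|\le\eta\|x_i-x_j\|^{r-|\gamma|}\qquad(0\le i,j\le k^\sharp,\ |\gamma|\le r).$$
*Suppose that a number $M'$ is such that, for all $x_1,\dots,x_{k^\sharp}\in Q$, there are $P_i\in\Gamma_{2D+1}(x_i)$ with*
$$|\partial^\gamma P_i(x_i)|\le M',\qquad|\partial^\gamma(P_i-P_j)(x_i)|\le M'\|x_i-x_j\|^{r-|\gamma|}\qquad(|\gamma|\le r).$$
*Then there is $h\in C^r(\mathbb R^n)$ with $h(x)\in K(x)$ on $Q$ and $\|h\|_r\le CM'$.*

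We use this theorem through a finiteness principle, obtained by the Helly argument customary in this area; cf. [3] and [4, Section 5]. Given intervals $K(x)$ and a number $A\ge1$, an *$A$-field* on a finite set $Z\subset Q$ is a family $(P^z)_{z\in Z}$ in $\mathcal P$ such that
$$P^z(z)\in K(z)\quad\text{and}\quad|\partial^\gamma P^z(z)|\le M\qquad(z\in Z,\ |\gamma|\le r), \tag{2.3}$$
$$P^z-P^{z'}\in A\,\mathcal B(z,\|z-z'\|)\qquad(z,z'\in Z,\ z\ne z'). \tag{2.4}$$

**Lemma 2.3 (finiteness principle).** *There is $k=k(n,r)$ with the following property. If every set of at most $k$ points of $Q$ carries an $A$-field, then there is $h\in C^r(\mathbb R^n)$ with $h(x)\in K(x)$ on $Q$ and $\|h\|_r\le CAM$.*

**Proof.** The $A$-fields on a given set form a compact convex set, and restrictions of $A$-fields are $A$-fields. Let $\Lambda_j(x)$ consist of those $P$ for which every set $\{x\}\cup Z'$ with $\#Z'\le j$ carries an $A$-field with $P^x=P$. Put
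$$p:=k^\sharp+1,\qquad j_0:=0,\qquad j_{l+1}:=p+(pD+1)j_l.$$
We claim the following.

$(*)$ If $P\in\Lambda_{j_{l+1}}(x)$, $x\in Z$, and $\#Z\le p$, then $Z$ carries an $A$-field with $P^x=P$ and $P^z\in\Lambda_{j_l}(z)$ for all $z\in Z$.

Indeed, for each $Z'$ with $\#Z'\le j_l$, consider the $A$-fields on $Z$ that have $P^x=P$ and extend to $Z\cup Z'$. They form a compact convex set in a space of dimension at most $pD$. Any $pD+1$ of these sets intersect, because $P\in\Lambda_{j_{l+1}}(x)$. By Helly's theorem all of them intersect, which proves $(*)$.

Since $\omega(0+)=0$, statement $(*)$ and induction on $l$ give $\Lambda_{j_l}(x)\subset\Gamma_l(x)$. Take $k:=1+(D+1)j_{2D+2}$. Helly's theorem in $\mathcal P$ shows that $\Lambda_{j_{2D+2}}(x)\ne\emptyset$ for every $x\in Q$. Thus $(*)$ with $l=2D+1$ verifies the hypothesis of Theorem 2.2 with $M'=2AM$. $\square$

## 3 A Coloring Lemma and Deep Polynomials

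In this section we compare the distributions of Taylor polynomials at different points. For distinct $x,y\in Q$ and Borel sets $G,G'\subset\Omega$, the comparison we need is
$$\mu\big(G\cap Y_x^{-1}(H)\big)\le\mu\big(G'\cap Y_y^{-1}(H+C\mathcal B(x,\|x-y\|))\big)+\delta \tag{3.1}$$
for all closed halfspaces $H\subset\mathcal P$. The next lemma achieves it for arbitrary sets, at the cost of a bounded number of colors.

**Lemma 3.1 (coloring).** *For every $\delta\in(0,1)$ there is $N=N(n,r,\delta)$ with the following property. Let $E\subset Q$ be finite, and let $G(x)\subset\Omega$, $x\in E$, be Borel sets. Then $E$ can be colored with $N$ colors so that (3.1) holds with $G=G(x)$ and $G'=G(y)$ whenever $x\ne y$ have the same color. The constant $C$ does not depend on $\delta$.*

**Proof.** Put $\sigma:=\delta/2$. We use the standard shifted dyadic grids. For $\tau\in\{0,1/3\}^n$, the grid with shift $\tau$ consists of the cubes
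$$2^{-l}\big([0,1)^n+m+(-1)^l\tau\big),\qquad l\ge-2,\quad m\in\mathbb Z^n .$$
Each grid is nested. Any distinct $x,y\in Q$ lie in a common cube, from one of the grids, of side at most $6\|x-y\|$. To see this, choose $l$ with $3\|x-y\|_\infty<2^{-l}\le6\|x-y\|_\infty$. In each coordinate, the segment from $x_i$ to $y_i$ contains level-$l$ endpoints for at most one of the two shifts.

Fix a grid. For each of its cubes $R$ meeting $Q$, choose $x_R\in R\cap Q$ and put
$$Y_R:=Y_{x_R},\qquad B_R:=C\mathcal B(x_R,\operatorname{diam}R),$$
with $C$ from (2.1). Then
$$Y_x(s)-Y_R(s)\in B_R\quad\text{for all }x\in R\cap Q\text{ and }s\in\Omega. \tag{3.2}$$
Say that a Borel set $W\subset\Omega$ *fits* the pair $(R,H)$ if
$$\mu\big(Y_R^{-1}(H)\setminus W\big)+\mu\big(W\setminus Y_R^{-1}(H+4B_R)\big)\le\sigma .$$

We attach to each $R$ an ordered list of subsets of $\Omega$. Start with the list of the parent of $R$, or with the empty list at level $-2$. As long as there is a closed halfspace $H$ such that no member of the list fits $(R,H)$, append the set $Y_R^{-1}(H+2B_R)$.

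We claim that no list ever has more than $T^2$ members, where $T=T(D,\sigma/2)$ comes from Lemma 2.1. Let $W_1,W_2,\dots$ be the list at some stage of the construction for $R$, and let $W_i$ have been appended because of $(R_i,H_i)$. Fix $x\in R\cap Q$, which belongs to every $R_i$, and put
$$W_i^-:=Y_x^{-1}(H_i+B_{R_i}),\qquad W_i^+:=Y_x^{-1}(H_i+3B_{R_i}).$$
By (3.2),
$$Y_{R_i}^{-1}(H_i)\subset W_i^-\subset W_i\subset W_i^+\subset Y_{R_i}^{-1}(H_i+4B_{R_i}). \tag{3.3}$$
All the sets $W_i^\pm$ are preimages of closed halfspaces under the single map $Y_x$. If the list had more than $T^2$ members, Lemma 2.1 for the distribution of $Y_x$ would give $i<j$ with
$$\mu(W_i^-\triangle W_j^-)+\mu(W_i^+\triangle W_j^+)\le\sigma .$$
On the other hand, (3.3) implies
$$Y_{R_j}^{-1}(H_j)\setminus W_i\subset W_j^-\setminus W_i^-,\qquad W_i\setminus Y_{R_j}^{-1}(H_j+4B_{R_j})\subset W_i^+\setminus W_j^+ .$$
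So $W_i$ fits $(R_j,H_j)$, and $W_j$ would not have been appended. This proves the claim. In particular, the construction terminates at every cube.

For $x\in E$, the lists of the cubes containing $x$ extend one another, so they stabilize at a list $W_1,\dots,W_t$ with $t\le T^2$. Record the sequence of integers
$$\big(\lfloor\mu(G(x)\cap W_i)/\sigma\rfloor\big)_{i\le t}.$$
The color of $x$ is the collection of these sequences for all $2^n$ grids. The number of colors is bounded in terms of $n$, $r$, and $\delta$.

Let $x\ne y$ have the same color, and let $R$ be a grid cube of side at most $6\|x-y\|$ containing both. Given $H$, choose a member $W$ of the list of $R$ that fits $(R,H+B_R)$. It has the same position in the lists of $x$ and $y$, so
$$\mu(G(x)\cap W)\le\mu(G(y)\cap W)+\sigma .$$
By (3.2) we also have
$$\mu\big(G(x)\cap Y_x^{-1}(H)\big)\le\mu(G(x)\cap W)+\mu\big(Y_R^{-1}(H+B_R)\setminus W\big),$$
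$$\mu(G(y)\cap W)\le\mu\big(G(y)\cap Y_y^{-1}(H+6B_R)\big)+\mu\big(W\setminus Y_R^{-1}(H+5B_R)\big).$$
The error terms in these three inequalities add up to at most $2\sigma=\delta$. Since $6B_R\subset C\mathcal B(x,\|x-y\|)$ by (2.2), we obtain (3.1). $\square$

To pass from distributions to individual polynomials, we use a version of Tukey's depth regions. For $\theta>0$, let $\mathcal T_\theta(x,G)$ be the intersection of all closed convex sets $K\subset\mathcal P$ such that
$$\mu\big(G\setminus Y_x^{-1}(K)\big)<\theta .$$
This set shrinks as $\theta$ increases. It lies in every closed convex set containing $Y_x(G)$.

**Lemma 3.2 (existence and transport of deep polynomials).** *The following assertions hold.*

(i) *If $(D+1)\theta\le\mu(G)$, then $\mathcal T_\theta(x,G)\neq\emptyset$.*

(ii) *If (3.1) holds and $\theta\ge(D+1)\theta'+\delta$ with $\theta'>0$, then, with the same constant $C$,*
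$$\mathcal T_\theta(x,G)\subset\mathcal T_{\theta'}(y,G')+C\mathcal B(x,\|x-y\|).$$

**Proof.** In (i), any $D+1$ of the sets $K$ contain a common point $Y_x(s)$ with $s\in G$. Apply Helly's theorem to their intersections with the compact set $\operatorname{co}Y_x(\Omega)$.

To prove (ii), put $B:=C\mathcal B(x,\|x-y\|)$ and suppose that $P+B$ misses $\mathcal T_{\theta'}(y,G')$. By Helly's theorem inside the compact set $P+B$, this set misses the intersection $K$ of some $D+1$ of the sets defining $\mathcal T_{\theta'}(y,G')$. We have
$$\mu\big(G'\setminus Y_y^{-1}(K)\big)<(D+1)\theta'.$$
Strict separation gives a closed halfspace $H$ with $P\in\operatorname{int}H$ and $(H+B)\cap K=\emptyset$. (If $K$ is empty, any $H$ with $P$ in its interior will do.) By (3.1),
$$\mu\big(G\cap Y_x^{-1}(H)\big)<(D+1)\theta'+\delta\le\theta .$$
Hence $\mathcal P\setminus\operatorname{int}H$ is one of the sets defining $\mathcal T_\theta(x,G)$, and so $P\notin\mathcal T_\theta(x,G)$. $\square$

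## 4 Piecewise Smooth Functions between Quantiles

Define the *quantile functions* of $g$ by $q_0:=g_{\min}$ and
$$q_\alpha(x):=\min\big\{t\mid\mu\{s\mid g_s(x)\le t\}\ge\alpha\big\},\qquad 0<\alpha\le1 .$$
They are nondecreasing in $\alpha$ and lie between $g_{\min}$ and $g_{\max}$. For every $\alpha\in[0,1]$,
$$\mu\{s\mid g_s(x)\le q_\alpha(x)\}\ge\alpha,\qquad\mu\{s\mid g_s(x)\ge q_\alpha(x)\}\ge1-\alpha. \tag{4.1}$$

**Theorem 4.1 (piecewise smooth quantiles).** *For every $\varepsilon\in(0,1]$ there is $N=N(n,r,\varepsilon)$, independent of $g$, $\Omega$, and $\mu$, with the following property. If $g$ is a $C^r$ family and $\alpha,\beta\in[0,1]$ satisfy $\beta-\alpha\ge\varepsilon$, then there are $h_{ab}\in C^r(\mathbb R^n)$, $1\le a,b\le N$, such that $\|h_{ab}\|_r\le CM$ and, on $Q$,*
$$g_{\min}\le h_{ab}\le g_{\max},\qquad q_\alpha\le\max_a\min_b h_{ab}\le q_\beta .$$

**Proof.** Take $k$ from Lemma 2.3 and put
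$$\theta_j:=\frac{\varepsilon}{(D+1)(D+2)^j},\qquad\delta:=\theta_k .$$
Then $\theta_{j-1}\ge(D+1)\theta_j+\delta$ for $1\le j\le k$. Let $N$ be given by Lemma 3.1 for this $\delta$.

*Step 1: reduction to finite sets.* Consider colorings $c,c_1,\dots,c_N:Q\to\{1,\dots,N\}$. They determine closed intervals $K_{ab}(z)$ as follows.

- The left endpoint is $q_\alpha(z)$ if $c(z)=a$, and $g_{\min}(z)$ otherwise.
- The right endpoint is $q_\beta(z)$ if $c_a(z)=b$, and $g_{\max}(z)$ otherwise.

We shall choose the colorings so that, for all $a$ and $b$, every $Z\subset Q$ with $\#Z\le k$ carries an $A$-field for $K_{ab}$, where $A=A(n,r)$.

This suffices. Lemma 2.3 then gives selections $h_{ab}$ of $K_{ab}$ with $\|h_{ab}\|_r\le CM$. At any $z\in Q$, the index $a=c(z)$ satisfies $\min_bh_{ab}(z)\ge q_\alpha(z)$. For every $a$, the index $b=c_a(z)$ satisfies $h_{ab}(z)\le q_\beta(z)$.

The requirement on a set $Z$ involves only the colors of its own points. By Tychonoff's theorem, it is enough to color an arbitrary finite set $E\subset Q$ so that the requirement holds for all $Z\subset E$ with $\#Z\le k$.

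*Step 2: the colorings.* Put
$$U(z):=\{s\mid g_s(z)\ge q_\alpha(z)\},\qquad V(z):=\{s\mid g_s(z)\le q_\beta(z)\}.$$
By (4.1), for any two points $x,y\in Q$,
$$\mu(U(x)\cap V(y))\ge\beta-\alpha\ge\varepsilon. \tag{4.2}$$
Let $c$ be the coloring of $E$ given by Lemma 3.1 for the sets $U(z)$. For each $a$ and each $z\in E$, let $\pi_a(z)$ be a point of $E$ of color $a$ nearest to $z$, and put
$$G_a(z):=U(\pi_a(z))\cap V(z).$$
If the color $a$ is not used, put $G_a(z):=V(z)$. Let $c_a$ be the coloring given by Lemma 3.1 for the sets $G_a(z)$.

*Step 3: ordering the points.* Fix $a$, $b$, and $Z\subset E$ with $\#Z\le k$. Assign to each $z\in Z$ a type and a set $G_z$.

- Type 1: $c_a(z)=b$, with $G_z:=G_a(z)$.
- Type 2: $c_a(z)\ne b$ and $c(z)=a$, with $G_z:=U(z)$.
- Type 3: all other points, with $G_z:=\Omega$.

Then $\mu(G_z)\ge\varepsilon$ by (4.2). Also $g_s(z)\in K_{ab}(z)$ for all $s\in G_z$; for type 1 this uses that $\pi_a(z)=z$ when $c(z)=a$. Since (2.3) defines a closed convex set of polynomials, every member of $\mathcal T_\theta(z,G_z)$ satisfies (2.3).

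List the points of $Z$ as $z_0,z_1,\dots$ in order of nondecreasing type. We claim that whenever $x$ precedes $y$, inequality (3.1) holds with $G=G_x$ and $G'=G_y$.

If $y$ has type 3, this follows from (2.1). If both points have type 1, or both have type 2, it follows from the choice of $c_a$ or $c$. In the remaining case $x$ has type 1 and $y$ has type 2. Put $\rho:=\|x-y\|$ and $x':=\pi_a(x)$. Since $c(y)=a$, we have $\|x-x'\|\le\rho$ and $\|x'-y\|\le2\rho$. The inclusion $G_x\subset U(x')$ and (2.1) give
$$G_x\cap Y_x^{-1}(H)\subset U(x')\cap Y_{x'}^{-1}\big(H+C\mathcal B(x,\rho)\big).$$
If $x'=y$, this proves the claim. Otherwise, apply (3.1) to the points $x'$ and $y$, which have the same color under $c$, and to the halfspace $H+C\mathcal B(x,\rho)$. Then use (2.2).

*Step 4: construction of a field.* We choose $P_j\in\mathcal T_{\theta_j}(z_j,G_{z_j})$ successively. Lemma 3.2(i) provides $P_0$. For $j\ge1$, let $z_i$ be nearest to $z_j$ among $z_0,\dots,z_{j-1}$. Since $\theta_i\ge\theta_{j-1}$, Step 3 and Lemma 3.2(ii) provide $P_j$ with
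$$P_j-P_i\in C\mathcal B(z_i,\|z_i-z_j\|).$$
For every $l<j$ we have
$$\|z_i-z_j\|\le\|z_l-z_j\|,\qquad\|z_i-z_l\|\le2\|z_l-z_j\|.$$
Write $P_j-P_l=(P_j-P_i)+(P_i-P_l)$ and apply (2.2). If $P_0,\dots,P_{j-1}$ satisfy (2.4) with a constant $A_{j-1}$, it follows that $P_0,\dots,P_j$ satisfy it with $A_j=C(1+A_{j-1})$. There are fewer than $k$ steps, so the final constant depends only on $n$ and $r$. This gives the field required in Step 1. $\square$

Both the gap between the levels and the use of several pieces are necessary. Let $g(x,s)=\langle s,x\rangle$ on $\mathbb R^2$, with $s$ uniformly distributed on the unit circle. Then $q_\alpha(x)=-\cos(\pi\alpha)\|x\|$. A positively homogeneous function that is piecewise $C^1$ near the origin equals its directional derivative there, and so is piecewise linear. Thus $q_\alpha$ is not piecewise $C^1$ near the origin unless $\alpha=1/2$. Moreover, for $1/2<\alpha<\beta$, no function differentiable at the origin lies between $q_\alpha$ and $q_\beta$.

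## 5 Applications to Semi-Infinite Programming

We now answer the question of Section 1. It is convenient to treat all right-hand sides at once by putting
$$\Theta(x,t):=\int_\Omega[g(x,s)-t]_+\,d\mu(s),$$
so that $\psi=\Theta(\cdot,0)$.

**Theorem 5.1 (finite models of integral penalties).** *Let $g$ be a $C^r$ family and let $\varepsilon>0$. There are finitely many weights $\lambda_i>0$ with sum one and piecewise $C^r$ functions $v_i$, with $g_{\min}\le v_i\le g_{\max}$ on $Q$, such that*
$$\Theta_0(x,t):=\sum_i\lambda_i[v_i(x)-t]_+$$
*has the following properties.*

(i) *$\|\Theta-\Theta_0\|_{\rm Lip}\le\varepsilon$ on $Q\times\mathbb R$.*

(ii) *There is a function $u$ with $\|u\|_{\rm Lip}\le\varepsilon$ on $Q$ such that $\Theta_0(x,t)+u(x)$ is a $C^r$ max-function of $(x,t)$.*

(iii) *If $r\ge2$, the total number of smooth pieces in these functions can be bounded in terms of $n$, $r$, $M$, and $\varepsilon$ alone.*

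**Proof.** Choose an integer $m$ with $(\sqrt nM+1)/m\le\varepsilon/2$, and let $N=N(n,r,1/m)$ be given by Theorem 4.1. A small number $\kappa\in(0,1]$ will be chosen after $N$. This order is possible because $N$ does not depend on the data.

By compactness, $\Omega$ splits into finitely many Borel sets $\Omega_j$, with points $s_j\in\Omega_j$, such that $\|g_s-g_{s_j}\|_r\le\kappa$ for $s\in\Omega_j$. Discard the sets of measure zero. Let $\mu_j$ be the normalized restriction of $\mu$ to $\Omega_j$, and let $q^j_\alpha$ be the quantile functions of $g$ on $(\operatorname{cl}\Omega_j,\mu_j)$.

For $i=1,\dots,m$, apply Theorem 4.1 to the family $g_s-g_{s_j}$ on $(\operatorname{cl}\Omega_j,\mu_j)$, with levels $(i-1)/m$ and $i/m$. We obtain functions $h^{ij}_{ab}$ such that
$$\|h^{ij}_{ab}\|_1\le C\kappa,\qquad\|g_s-g_{s_j}\|_1\le C\kappa\quad(s\in\Omega_j), \tag{5.1}$$
and such that, on $Q$,
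$$q^j_{(i-1)/m}\le v_{ij}:=g_{s_j}+\max_a\min_bh^{ij}_{ab}\le q^j_{i/m}. \tag{5.2}$$
Define $\Theta_0$ by these functions and the weights $\lambda_{ij}:=\mu(\Omega_j)/m$.

To prove (i), note first that $|\Theta-\Theta_0|\le C\kappa$ by (5.1). For $(x,t)\in Q\times\mathbb R$ put
$$p_j:=\mu_j\{s\mid g_s(x)>t\},\qquad\hat p_j:=\tfrac1m\#\{i\mid v_{ij}(x)>t\}.$$
By (5.2) and the definition of quantiles, $v_{ij}(x)\le t$ if $i/m\le1-p_j$, whereas $v_{ij}(x)>t$ if $(i-1)/m>1-p_j$. Hence $|p_j-\hat p_j|\le1/m$.

For almost every $(x,t)$, all $v_{ij}$ are differentiable at $x$, no $v_{ij}(x)$ equals $t$, and $\mu\{s\mid g_s(x)=t\}=0$. At such points,
$$\nabla\Theta=\int_{\{g_s(x)>t\}}(\nabla g_s(x),-1)\,d\mu(s),\qquad\nabla\Theta_0=\sum_{v_{ij}(x)>t}\lambda_{ij}(\nabla v_{ij}(x),-1).$$
By (5.1), the gradients $\nabla g_s(x)$ for $s\in\Omega_j$ and the gradients $\nabla v_{ij}(x)$ are within $C\kappa$ of $\nabla g_{s_j}(x)$. Therefore
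$$\|\nabla\Theta-\nabla\Theta_0\|\le\sum_j\mu(\Omega_j)\,|p_j-\hat p_j|\,(\sqrt nM+1)+C\kappa\le\frac\varepsilon2+C\kappa .$$
Both functions are Lipschitz on the convex set $Q\times\mathbb R$, so (i) holds for small $\kappa$.

To prove (ii), put
$$u_a^{ij}:=\max_b(-h^{ij}_{ab}),\qquad u^{ij}:=\sum_{a=1}^Nu^{ij}_a .$$
Since $v_{ij}=g_{s_j}+\max_a(-u_a^{ij})$, we have
$$[v_{ij}-t]_++u^{ij}=\max\Big\{u^{ij},\ \max_a\Big(g_{s_j}-t+\sum_{a'\ne a}u^{ij}_{a'}\Big)\Big\}.$$
The right-hand side is a $C^r$ max-function. Hence so is $\Theta_0+u$, where $u:=\sum\lambda_{ij}u^{ij}$. By (5.1), $\|u\|_{\rm Lip}\le CN\kappa$, which is at most $\varepsilon$ for small $\kappa$.

To prove (iii), choose the partition so that $\|g_s-g_{s_j}\|_0\le\kappa^2$ instead. By the Arzelà–Ascoli theorem, the number of its sets can be bounded in terms of $n$, $M$, and $\kappa$. Theorem 4.1 now gives $\|h^{ij}_{ab}\|_0\le\kappa^2$ and $\|h^{ij}_{ab}\|_2\le CM$. The same bounds hold for $g_s-g_{s_j}$. The interpolation inequality
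$$\|h\|_1\le C\big(\kappa^{-1}\|h\|_0+\kappa\|h\|_2\big)$$
yields (5.1) with $C(1+M)$ in place of $C$. The rest of the proof is unchanged, and $m$, $N$, and $\kappa$ depend only on $n$, $r$, $M$, and $\varepsilon$. $\square$

The next consequence covers integrands of the form studied in [10], without a VC assumption. The penalty $\psi$ is the case $\varphi=[\cdot]_+$.

**Corollary 5.2 (approximation by finite maxima).** *Let $g$ be a $C^r$ family, let $\varphi:\mathbb R\to\mathbb R$ be convex, and put $\psi_\varphi(x):=\int_\Omega\varphi(g(x,s))\,d\mu(s)$. For every $\varepsilon>0$ there is a $C^r$ max-function $\Psi=\max_lh_l$ with $\|\psi_\varphi-\Psi\|_{\rm Lip}\le\varepsilon$. At every $x\in\operatorname{int}Q$, the set $\partial\psi_\varphi(x)$ is within Hausdorff distance $\varepsilon$ of the polytope*
$$\operatorname{co}\{\nabla h_l(x)\mid h_l(x)=\Psi(x)\}.$$

**Proof.** On $[-M,M]$ the right derivative of $\varphi$ is bounded and nondecreasing, so it is a uniform limit of nondecreasing step functions. Thus $\varphi$ is a Lipschitz-norm limit on this interval of functions
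$$\tilde\varphi(t)=a+bt+\sum_jc_j[t-t_j]_+$$
with finitely many $c_j\ge0$. The integrals $\psi_{\tilde\varphi}$ then converge to $\psi_\varphi$ in the Lipschitz norm on $Q$. Each of them is the sum of a $C^r$ function and $\sum_jc_j\Theta(\cdot,t_j)$. By Theorem 5.1(i) and (ii), it is a Lipschitz-norm limit of $C^r$ max-functions.

The displayed polytope is $\partial\Psi(x)$ by [9, Theorem 10.31]. The Hausdorff estimate follows from the subdifferential sum rule [9, Corollary 10.9], applied in both directions; see also [13, Proposition 5.2]. $\square$

The correction $u$ in Theorem 5.1 need not vanish on $X$. For weak sharp minima we therefore use the uncorrected model, which serves all objectives at once.

**Corollary 5.3 (preservation of weak sharp minima).** *In Theorem 5.1, put $\psi_0:=\Theta_0(\cdot,0)$. Let $f$ be continuous and let $x\in X\cap\operatorname{int}Q$. If (1.1) holds with a constant $\eta>\varepsilon$ for one of the penalties $\psi$ and $\psi_0$, then it holds with $\eta-\varepsilon$ for the other.*

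**Proof.** Since $v_i\le g_{\max}$ on $Q$, both penalties vanish on $X\cap Q$. For $z$ near $x$, the projections of $z$ onto $L_f(x)\cap X$ lie in $Q$. Hence Theorem 5.1(i) gives
$$|\psi(z)-\psi_0(z)|\le\varepsilon\operatorname{dist}(z,L_f(x)\cap X),$$
which proves the assertion. $\square$

Three examples show the limits of these results. The first is in the spirit of [12, Theorem 3], and it excludes every choice of nodes and weights.

**Example 5.4 (failure of quadrature).** Let $\chi\ge0$ be a $1$-periodic $C^\infty$ function whose zero set is nowhere dense and has measure $1/2$ in each period. Take $\Omega=[0,1]$ with Lebesgue measure, and
$$g(x,s):=x_2-\chi(x_1-s).$$
Then $\psi(x_1,0)=0$, and $\psi(x_1,x_2)\ge x_2/2$ for $x_2>0$.

Given finitely many nodes $s_i$, there are points $x_1$ arbitrarily close to zero with $\chi(x_1-s_i)>0$ for all $i$. Every sum $\sum_i\lambda_i[g(\cdot,s_i)]_+$ vanishes near such a point $(x_1,0)$. Its difference from $\psi$ therefore has Lipschitz constant at least $1/2$ on every neighborhood of the origin.

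**Example 5.5 (optimality of the order of smoothness).** Let $\zeta\in C^r(\mathbb R)$ satisfy $\zeta(0)=0$ and be of class $C^{r+1}$ on no interval. Consider the single constraint $g(x):=x_2-\zeta(x_1)$. Suppose that $\Psi$ is piecewise $C^{r+1}$ and that $\psi-\Psi$ has Lipschitz constant less than $1/2$ near the origin.

The derivative of $\psi$ in $x_2$ jumps by one across the graph of $\zeta$. Hence $\Psi$ has no partial derivative in $x_2$ at points of this graph near the origin. At each such point, two pieces of $\Psi$ must have equal values and different derivatives in $x_2$. By the implicit function theorem, this part of the graph is covered by countably many graphs of $C^{r+1}$ functions over compact intervals. By Baire's theorem, $\zeta$ agrees with one of these functions on an interval, a contradiction.

**Example 5.6 (failure for the max-type penalty).** Let $\Omega$ be the unit circle and let $g(x,s):=s_1x_1+s_2x_2-x_3$ on $\mathbb R^3$. Then
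$$\psi_\infty(x)=\Big[\sqrt{x_1^2+x_2^2}-x_3\Big]_+ .$$
Let $\Psi$ be piecewise $C^1$, and let $\ell$ be the Lipschitz constant of $\psi_\infty-\Psi$ on a neighborhood of the origin. We show that $\ell\ge1/\sqrt2$.

Since $\psi_\infty$ is positively homogeneous, rescaling at the origin shows that $\psi_\infty-\Psi'(0;\cdot)$ is $\ell$-Lipschitz on $\mathbb R^3$. The directional derivative $\Psi'(0;\cdot)$ is a max-min combination of linear functions, so it is locally linear outside finitely many planes. Choose a nonzero point of the cone $x_3=\sqrt{x_1^2+x_2^2}$ outside these planes. There the gradient of $\psi_\infty$ has two limiting values at distance $\sqrt2$, while the gradient of $\Psi'(0;\cdot)$ is locally constant. Hence $2\ell\ge\sqrt2$.

By Corollary 5.2, every integral penalty of the same system is a Lipschitz-norm limit of max-functions.

## 6 Applications to Semi-Infinite Complementarity Problems

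Let $F:\mathbb R^n\times\Omega\to\mathbb R^n$, and let $S$ be the solution set of the problem considered in [6, Section 6]:
$$x\ge0,\qquad F(x,s)\ge0,\qquad\langle x,F(x,s)\rangle=0\quad\text{for all }s\in\Omega .$$
The counterpart of $\psi$ is the integrated natural residual
$$\Phi(x):=\sum_{l=1}^n\int_\Omega\big|\min\{x_l,F_l(x,s)\}\big|\,d\mu(s).$$
It vanishes on $S$, and only there if $\mu$ has full support. Unlike [6], we do not square the residual. The square of a Lipschitz function vanishing on $S$ is $O(\operatorname{dist}(\cdot,S)^2)$, so it has no linear error bound at a boundary point of $S$.

**Theorem 6.1 (finite models of complementarity residuals).** *Let each $F_l$ be a $C^r$ family, and let $\varepsilon>0$. There is a nonnegative piecewise $C^r$ function $\Phi_0$ that vanishes on $S\cap Q$ and satisfies $\|\Phi-\Phi_0\|_{\rm Lip}\le\varepsilon$. Consequently:*

(i) *The sets $\partial\Phi(x)$ and $\partial\Phi_0(x)$ are within Hausdorff distance $\varepsilon$ for every $x\in\operatorname{int}Q$.*

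(ii) *If one of $\Phi$ and $\Phi_0$ is bounded below by $\eta\operatorname{dist}(\cdot,S)$ near $x\in S\cap\operatorname{int}Q$, then the other is bounded below by $(\eta-\varepsilon)\operatorname{dist}(\cdot,S)$ near $x$.*

**Proof.** Apply Theorem 5.1 to each $F_l$ with accuracy $\varepsilon/(8n)$. Denote the resulting weights and functions by $\lambda_{li}$ and $v_{li}$, and the difference $\Theta-\Theta_0$ by $\Delta_l$. Define the piecewise $C^r$ function
$$\Phi_0(x):=\sum_{l=1}^n\sum_i\lambda_{li}\big|\min\{x_l,v_{li}(x)\}\big| .$$
If $x\in S\cap Q$, the interval $\{b\mid\min\{x_l,b\}=0\}$ contains all the values $F_l(x,s)$. It therefore contains all $v_{li}(x)$, and so $\Phi_0(x)=0$.

Let $M_0$ bound all $|F_l|$ on $Q\times\Omega$. For $a\in\mathbb R$ and $b\ge-M_0$ we have
$$|\min\{a,b\}|=2[b]_+-2\big[b-[a]_+\big]_++[b-a]_+-[b+M_0]_++M_0 .$$
Since $\sum_i\lambda_{li}=1$, it follows that on $Q$
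$$\Phi(x)-\Phi_0(x)=\sum_{l=1}^n\Big(2\Delta_l(x,0)-2\Delta_l(x,[x_l]_+)+\Delta_l(x,x_l)-\Delta_l(x,-M_0)\Big).$$
Each summand has Lipschitz norm at most $(3+3\sqrt2)\varepsilon/(8n)<\varepsilon/n$. Assertions (i) and (ii) now follow as in Corollaries 5.2 and 5.3. $\square$

## 7 Concluding Remarks

The two penalties of Section 1 are both inf-differentiable, but they behave differently under approximation. For every $C^r$ family, the integral penalty has finite minimax models on a cube that reproduce all its subdifferentials to any prescribed accuracy. The max-type penalty can lack such models even for affine constraints in $\mathbb R^3$.

Several questions remain open. We do not know whether the functions $v_i$ in Theorem 5.1 can always be chosen smooth, which would make the model the ordinary $\ell_1$ penalty of a finite system. Our number of pieces depends on $r$, so the proof does not give $C^\infty$ pieces for $C^\infty$ data. Finally, the proof is nonconstructive and its bound on $N(n,r,\varepsilon)$ is very large. It would be useful to know whether a bound polynomial in $1/\varepsilon$ holds.
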